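# Cubic Error Exponents for Partial Recovery in the Sparse Two-Community Block Model Near the Kesten–Stigum Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how rarely partial recovery can fail in the symmetric two-community stochastic block model with edge probabilities $a/n$ and $b/n$. We fix any ratio $a/b>1$, let $n\to\infty$, and take the signal-to-noise ratio to be $1+\delta$ with $\delta>0$ small. If the decoder must obtain a fixed fraction $\gamma\in(0,1)$ of the optimal advantage over random guessing, we show that the least failure probability is $\exp(-\Theta(\delta^3)n)$. The constants depend on $a/b$ and $\gamma$, and our decoder is not computationally efficient. In the same regime, we show that the optimal error exponent for testing the model against an Erdős–Rényi graph is $(1+o(1))\delta^3/96$.

## I. Introduction

A guarantee for community detection has two parts: the proportion of nodes that may be mislabeled, and the probability that this proportion is exceeded. For the sparse two-community stochastic block model (SBM), the best possible proportion is now known. Much less is known about the probability.

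Scarlett and Cevher [1] gave a partial recovery guarantee that fails with probability at most $e^{-\psi n}+n^{-2}$ for some $\psi>0$. It is non-trivial only well above the threshold for correlated recovery, and they called for high-probability bounds at small values of $a-b$. We determine, up to constant factors, how large the exponent of such a bound can be just above that threshold.

### A. The Symmetric Two-Community SBM

The labels $\sigma_1,\dots,\sigma_n$ are independent uniform signs. Given the labels, each pair $\{i,j\}$ is an edge of $G$ independently, with probability $a/n$ if $\sigma_i=\sigma_j$ and $b/n$ otherwise. The constants $a>b>0$ are known. We write
$$d=\frac{a+b}{2},\qquad \theta=\frac{a-b}{a+b},\qquad \delta=d\theta^2-1 .$$
Fixing $a/b$ is the same as fixing $\theta$, and then the degree $d$ stays bounded as $\delta\downarrow0$.

A decoder outputs $\hat\sigma(G)\in\{\pm1\}^n$. Its proportion of errors, up to relabeling, is $r(\sigma,\hat\sigma)=\frac12\big(1-|\frac1n\sum_i\sigma_i\hat\sigma_i|\big)$. Let $\underline\psi(\alpha)$ and $\overline\psi(\alpha)$ be the lower and upper limits, as $n\to\infty$, of
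$$-\frac1n\log\ \min_{\hat\sigma}\ \mathbb P[r(\sigma,\hat\sigma)>\alpha].$$
The *optimal advantage* is $\rho^*=\lim_n\max_{\hat\sigma}\mathbb E[1-2r(\sigma,\hat\sigma)]$. Obtaining a fraction $\gamma$ of it means that $r\le\alpha_\gamma:=\frac12(1-\gamma\rho^*)$.

### B. Previous Work and Contributions

*Correlated recovery* is possible exactly when $\delta>0$, which is the Kesten–Stigum condition [2]–[4].

For *partial recovery*, the limit $\rho^*$ exists and is given by a reconstruction problem on a tree [5], [6]. Hopkins et al. [7] recently showed that it can be approached in expectation even when a small fraction of the edges is corrupted. These theorems do not quantify the failure exponent. An elementary converse comes from dividing $a$ and $b$ by $1+\delta$. This makes recovery impossible at a relative entropy cost of $O(\delta^2n)$, so $\overline\psi=O(\delta^2)$ at fixed $a/b$.

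The closest *large deviation* results that we know concern Gaussian matrices. Biroli and Guionnet [8] found the rate function for the overlap of one estimator, the top eigenvector of a spiked Wigner matrix. They showed that a small overlap comes with a second outlying eigenvalue, and our converse uses a related mechanism. Fractional moments of the Sherrington–Kirkpatrick partition function were studied near criticality by the replica method [9], and were given a variational formula by Talagrand [10].

We show that at bounded degree the exponent has order $\delta^3$, so the elementary converse is loose by a factor of order $1/\delta$.

### C. Notation

We write $x\circ y=\frac1n\sum_ix_iy_i$ and $\|x\|^2=x\circ x$, and $\operatorname{avg}$ denotes an average over nodes or ordered pairs of nodes. Logarithms are natural, $D$ is relative entropy, and $t_+=\max(t,0)$.

In Sections III-B and III-C, all estimates are for sufficiently small $\delta$ and then sufficiently large $n$. There, $o(\cdot)$ refers to $\delta\downarrow0$. Constants may depend on fixed parameters such as $\theta$, but not on $\delta$ or $n$.

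## II. Main Results

We state the converse first and then the achievability results. Section III contains the proofs.

### A. Necessary Condition

**Theorem 1 (Necessary Condition).** *Let $a>b>0$ satisfy $\delta>0$, let $\alpha\in(0,\frac12)$, and set $k=\lceil16\delta^2/(1-2\alpha)^4\rceil$. Then*
$$\overline\psi(\alpha)\le 3k(1+\theta^2)^k\,\delta^3 .$$

The proof plants $k-1$ decoy partitions that are statistically interchangeable with the true one. A genie argument shows that no decoder can follow all of them, and that the decoys cost only $O(\delta^3n)$ in relative entropy.

### B. Sufficient Conditions

Our starting point is a sharp result for detection. Let $Q$ be the Erdős–Rényi law with edge probability $d/n$, and let $L(G)$ be the likelihood ratio of the SBM, with the labels hidden, against $Q$.

**Theorem 2 (Detection Exponent).** *Fix $a/b>1$ and $s\in(0,2)$. As $n\to\infty$ and then $\delta\downarrow0$,*
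$$\frac1n\log\mathbb E_Q[L^s]=\Big(\frac{s(s-1)}{12(2-s)^2}+o(1)\Big)\delta^3,\tag{1}$$
*for both the lower and the upper limit in $n$. In the same sense, the least average error probability of a test between the two models is $\exp\big(-(\frac1{96}+o(1))\delta^3n\big)$.*

The proof adds one node at a time, as in the cavity method [11], and uses one Ghirlanda–Guerra identity [12]. Its main step is a linear inequality between the rates of change of $\log\mathbb E_Q[L^s]$ in the number of nodes and in the amount of side information. Integrating this inequality under a parabola gives the exact constant.

**Theorem 3 (Sufficient Condition).** *Fix $a/b>1$. There is $c>0$ such that, for every $\gamma\in(0,1)$ and all sufficiently small $\delta>0$ (depending on $a/b$ and $\gamma$),*
$$\underline\psi(\alpha_\gamma)\ge c\,(1-\gamma)^4\delta^3 .$$

The decoder has three steps. Theorem 2 yields a short list that contains a good real-valued estimate. Repeated local refinements, which hold out nodes as in [1], [13], convert that estimate into labels. Reserved edges then select from the list, as in the cross-validation of [14].

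Lemma 1 below shows that $\rho^*=\Theta(\sqrt\delta)$, so $k$ in Theorem 1 stays bounded when $\alpha=\alpha_\gamma$. Hence, for fixed $a/b>1$ and $\gamma\in(0,1)$,
$$\underline\psi(\alpha_\gamma)=\Theta(\delta^3)\quad\text{and}\quad\overline\psi(\alpha_\gamma)=\Theta(\delta^3)\qquad\text{as }\delta\downarrow0 .$$

### C. Discussion and a Conjectured Constant

The constants in Theorems 1 and 3 do not match, and the first diverges as $\gamma\downarrow0$. In particular, we do not prove a cubic converse when the required advantage is $o(\rho^*)$.

A formal expansion of the rate function in [8] suggests that the exponent is asymptotic to
$$\frac{\delta^3}{8}\max_{\gamma^2\le u\le1}u(1-u)^2$$
for every $a/b$. We leave this as a conjecture.

### D. Example

Take $a=2b$, as in [1], so that $\delta=a/12-1$. The high-probability bound of [1] is trivial until $a\approx64.6$. As $a\downarrow12$, the best exponent for any fixed $\gamma\in(0,1)$ has order $(a-12)^3$, and the detection exponent is asymptotic to $(a-12)^3/165888$.

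## III. Proofs

### A. Proof of Necessary Condition (Theorem 1)

Consider a Galton–Watson tree with $\mathrm{Poisson}(td)$ offspring, where $t\in[0,1]$. The root has a uniform sign, and each child's sign has conditional mean $\theta$ times its parent's. Let $X_\ell$ be the posterior mean of the root given the tree and the signs at depth $\ell$, and let $X$ be its limit as $\ell\to\infty$.

The information-percolation bound [15, Cor. 3.7 and Sec. 4.1] states that $\mathbb E[X_\ell^2]$ is at most the probability that the root is connected to depth $\ell$ when each edge is kept with probability $\theta^2$. The survival probability $\pi$ of a $\mathrm{Poisson}(\mu)$ tree satisfies $\mu\pi=-\log(1-\pi)\ge\pi+\pi^2/2$. Therefore
$$\mathbb E[X^2]\le2\big(t(1+\delta)-1\big)_+ .\tag{2}$$

**The decoy model.** Under the law $M$, let $\sigma^1,\dots,\sigma^k$ be independent uniform labelings, and join $i$ and $j$ with probability $\frac dn\prod_{l=1}^k(1+\theta\sigma_i^l\sigma_j^l)$. Let $G_t$ be the result of inspecting each pair other than $\{1,2\}$ independently with probability $t$.

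Let $f=\sum_Sc_S\prod_{l\in S}\sigma_1^l\sigma_2^l$, where $S$ ranges over non-empty subsets of $\{1,\dots,k\}$. We claim that
$$\limsup_{n\to\infty}\ \mathbb E_M\big[\mathbb E_M[f\mid G_t]^2\big]\le4\big(t(1+\delta)-1\big)_+^2\sum_Sc_S^2 .\tag{3}$$
The bound still holds if the pair $\{1,2\}$ is also inspected. It also holds if $\sigma^1$ is revealed, provided that $f$ does not involve $\sigma^1$.

To see this, we follow the tree coupling of [2]. A genie reveals all $k$ labels of every node at distance at least $\ell$ from $\{1,2\}$ in $G_t$, which can only increase the left-hand side. The two depth-$\ell$ neighborhoods converge in total variation to independent trees, each carrying $k$ conditionally independent broadcasts.

Only boundedly many nodes remain hidden, in probability. By the law of large numbers, the inspected non-edges of a hidden node contribute a likelihood factor tending to $e^{-td}$, whatever its labels. So the posterior converges to the tree posterior.

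In the limit, the posterior mean of the term indexed by $S$ is $\prod_{l\in S}X^l_\ell\tilde X^l_\ell$, where the tilde marks the second tree. These products are orthogonal, since flipping one broadcast on one tree preserves the law. Each has second moment at most $\mathbb E[X_\ell^2]^2$. Letting $\ell\to\infty$ and using (2) proves (3).

**Every decoder fails under $M$.** By symmetry among the labelings, Cauchy–Schwarz, and (3) with $t=1$,
$$\mathbb E_M[(\hat\sigma\circ\sigma^1)^2]=\frac1k\,\mathbb E_M\operatorname*{avg}_{i,j}\ \hat\sigma_i\hat\sigma_j\,\mathbb E_M\Big[\sum_l\sigma_i^l\sigma_j^l\,\Big|\,G\Big]$$
has upper limit at most $2\delta/\sqrt k\le\frac12(1-2\alpha)^2$. By Markov's inequality, the event $\mathcal F=\{r(\sigma^1,\hat\sigma)>\alpha\}$ has $\liminf_n M[\mathcal F]\ge\frac12$.

**The cost of the decoys.** Let $D_n$ be the relative entropy of the law of $(G,\sigma^1)$ under $M$ with respect to the SBM. Apply the chain rule, ordering the pairs by independent uniform times.

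If $\{1,2\}$ has time $t$, its edge probability given $(G_t,\sigma^1)$ is $p_0=\frac dn(1+\theta\sigma_1^1\sigma_2^1)$ in the SBM. Under $M$ it is $p_0(1+\xi_t)$, where
$$\xi_t=\mathbb E_M\Big[\prod_{l\ge2}(1+\theta\sigma_1^l\sigma_2^l)-1\,\Big|\,G_t,\sigma^1\Big].$$
The divergence between these Bernoulli laws is at most $p_0\xi_t^2/(1-p_0)$, and $p_0\le2d/n$. Thus (3) gives
$$\limsup_n\frac{D_n}{n}\le d\big((1+\theta^2)^{k-1}-1\big)\int_0^14\big(t(1+\delta)-1\big)_+^2\,dt\le\frac43k(1+\theta^2)^k\delta^3 .$$
Data processing gives $D_n\ge M[\mathcal F]\log(1/\mathbb P[\mathcal F])-\log2$, and the theorem follows. ∎

### B. Proof of Detection Exponent (Theorem 2)

**Poisson edges.** From now on we use edge counts $G_{ij}\sim\mathrm{Poisson}(p(1+\theta\sigma_i\sigma_j))$ with $p=d/n$. Under $Q$ the counts are $\mathrm{Poisson}(p)$.

This does not affect (1). The two null graphs can be coupled so that the number $H$ of differing edges has $\mathbb E[e^{tH}]$ bounded in $n$ for every $t$. The two log-likelihood ratios differ by $O(1+H+e(G)/n)$, where $e(G)$ counts edges. Hölder's inequality then gives $\mathbb E[L^s]\le C\,\mathbb E[\tilde L^{st}]^{1/t}$ for every fixed $t>1$, with the two ratios $L,\tilde L$ in either order. Since the coefficient in (1) is continuous in $s$, we may let $t\downarrow1$ at the end.

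It does not affect Theorem 3 either. Given the labels, a simple graph is at most $e^{a\,e(G)/n}$ times as likely in the original model as in the Poisson model, and $\mathbb P[e(G)>Cn]\le e^{-n}$ for a suitable $C$.

**Setup.** We may assume that $s\ne1$. Keep $p$ fixed, and consider the model on $N$ nodes, with $\delta_N=Np\theta^2-1$. Sums over $N$ run over the range $|\delta_N|<\delta$, which has $\Theta(\delta n)$ elements, unless a subinterval is specified.

We add side information $g_i\sim\mathcal N(\sqrt\eta\,\sigma_i,1)$, where $0\le\eta\le\delta^2/(2-s)$. Under $Q$, the $g_i$ are standard normal. Let $L_N$ be the resulting likelihood ratio, and put
$$F_N(\eta)=\frac{\log\mathbb E_Q[L_N^s]}{s(s-1)} .$$
Since $sF_N$ is a Rényi divergence, it is non-negative, non-decreasing in $N$, and at most $\log\mathbb E_Q[L_N^2]$.

Let $\mathbb E_*$ denote expectation under the law proportional to $L_N^s\,dQ$. Let $\langle\cdot\rangle$ average over independent posterior samples $\sigma^1,\sigma^2,\dots$, and put $R_S=\operatorname{avg}_i\prod_{l\in S}\sigma_i^l$. Define
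$$q_N=\mathbb E_*\langle R_{12}\rangle,\quad x_N=\mathbb E_*\langle R_{12}^2\rangle,\quad y_N=\mathbb E_*\langle R_{12}R_{13}\rangle,\quad z_N=\mathbb E_*\langle R_{1234}^2\rangle,$$
and $\bar x_N=x_N+\delta^2$. Jensen's inequality and Cauchy–Schwarz give $q_N^2\le y_N\le x_N$. Moreover,
$$\langle R_S^2\rangle=\operatorname{avg}\langle\sigma_i\sigma_j\rangle^{|S|},\qquad\langle R_S^4\rangle=\operatorname{avg}\langle\sigma_i\sigma_j\sigma_k\sigma_l\rangle^{|S|},\tag{4}$$
where the second average is over four nodes. Among sets with $|S|\ge2$, both quantities are largest when $|S|=2$.

**Step 1: Overlaps are small.** The Chernoff bound for a sum of signs gives
$$\mathbb E_Q\big[L_N^2\langle\mathbb 1\{R_{12}=v\}\rangle\big]\le\exp\big(N(\delta_Nv^2/2+\eta|v|-v^4/12)\big).\tag{5}$$
The sum over all $v$ is at most $e^{C\delta^2N}$, so $\mathbb E_Q[L_N^s]\ge e^{-C\delta^2N}$. The sum over $|v|>\delta^{1/3}$ is at most $e^{-c\delta^{4/3}N}$.

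For $\pi\in[0,1]$ we have $L_N^s\pi\le(L_N^2\pi)^{s/2}$. Jensen's inequality therefore shows that $\mathbb E_*\langle\mathbb 1\{|R_{12}|>\delta^{1/3}\}\rangle$ is exponentially small in $n$, uniformly in $N$ and $\eta$. Setting
$$Y_2=\langle R_{12}^2\rangle+\delta^2,\qquad Y_4=\langle R_{12}^4\rangle+\delta^4,\qquad\mathcal E=Y_2^{3/4}Y_4^{1/4},$$
we obtain $\bar x_N\le2\delta^{2/3}$ and $\mathbb E_*[Y_4]\le2\delta^{2/3}\bar x_N$. By Hölder's inequality,
$$\mathbb E_*[\mathcal E]\le2\delta^{1/6}\bar x_N.\tag{6}$$

**Step 2: Adding one node.** A new node with label $\tau$, edge counts $(G_i)_{i\le N}$, and side information $g$ contributes the likelihood factor
$$\Lambda(\sigma,\tau)=e^{\sqrt\eta\,g\tau-\eta/2}\prod_{i\le N}(1+\theta\tau\sigma_i)^{G_i}e^{-p\theta\tau\sigma_i}.$$
Define
$$U=\Big\langle\tfrac12\sum_\tau\Lambda(\sigma,\tau)\Big\rangle,\qquad v(\sigma)=\tfrac12\sum_\tau\tau\Lambda(\sigma,\tau),\qquad V=\langle v\rangle .$$
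Then $L_{N+1}=UL_N$, and the new node has posterior mean $V/U$. Also let
$$\Xi=\operatorname*{avg}_i\langle\sigma_iv\rangle^4=\Big\langle R_{1234}\prod_{l\le4}v(\sigma^l)\Big\rangle .$$

Let $\mathbb E_0$ integrate the new data under $Q$. The Poisson and Gaussian generating functions give
$$\mathbb E_0\prod_{l\in I}\Lambda(\sigma^l,\tau_l)=\exp\Big(\sum_{S\subseteq I,\,|S|\ge2}T_S\prod_{l\in S}\tau_l\Big),$$
where $T_S=(1+\delta_N)\theta^{|S|-2}R_S+\eta\mathbb 1\{|S|=2\}$.

For $|I|\le4$, expand the exponential to second order and average over the signs $\tau_l$. By (4), cubic remainders have posterior mean $O(\sqrt{Y_2Y_4})=O(\mathcal E)$. Replacing $T_S$ by $R_S$ for $|S|=2$ in a quadratic term costs $O(\delta Y_2)=O(\mathcal E)$. Writing $K_4=\langle R_{1234}^2\rangle$, we find
$$
\begin{aligned}
\mathbb E_0[(U-1)^2]&=\tfrac12\langle R_{12}^2\rangle+O(\mathcal E),\\
\mathbb E_0[(U-1)^4]&=O(K_4+\mathcal E),\\
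\mathbb E_0[V^2]&=\eta+(1+\delta_N)\langle R_{12}\rangle+O(\mathcal E),\\
\mathbb E_0[V^2(U-1)]&=\langle R_{13}R_{23}\rangle+O(\mathcal E),\\
\mathbb E_0[V^2(U-1)^2]&=O\big(\sqrt{Y_2K_4}+\mathcal E\big),\\
\mathbb E_0[\Xi]&=(1+\delta_N)\theta^2K_4+O(\mathcal E).
\end{aligned}\tag{7}
$$
Indeed, a monomial survives only if each sample attached to a factor $v$ occurs an odd number of times, and each sample attached to a factor $U-1$ occurs a positive even number of times. In the second line this leaves only $T_{1234}^2$. In the fifth it leaves $T_{134}T_{234}$ and $T_{34}T_{1234}$, which are bounded using (4) and Cauchy–Schwarz.

We first control $z_N$. The normalizer $\mathbb E_*\mathbb E_0[U^s]$ is $1+O(\bar x_N)$, so exchangeability of the nodes gives
$$z_{N+1}=(1+O(\bar x_N))\,\mathbb E_*\mathbb E_0[U^{s-4}\Xi]+O(1/N).$$
On $\{U\ge\theta^{1/8}\}$, we use $U^{s-4}\le\theta^{-1/2}$ and $\Xi\ge0$. The complementary event has probability $O(Y_2)$ under $\mathbb E_0$, by Chebyshev's inequality.

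Also $\Xi\le Y_4^{1/4}\langle|v|^{4/3}\rangle^3$, and $\Lambda$ has bounded moments of every fixed real order, uniformly in $(\sigma,\tau)$. Hence $U^{s-4}\Xi$ has $L^4$ norm $O(Y_4^{1/4})$, and the complementary event contributes $O(\mathcal E)$. By (6) and (7),
$$z_{N+1}\le\theta z_N+C\delta^{1/6}\bar x_N .\tag{8}$$

Next, we use the expansions
$$U^s=1+s(U-1)+\tfrac{s(s-1)}2(U-1)^2+O(|U-1|^3),$$
$$U^{s-2}V^2=V^2-(2-s)V^2(U-1)+O\big(V^2(U-1)^2+(U-1)^4\big).$$
The second remains valid for $U<\frac12$ because $|V|\le U$. Together with (6), (7), Cauchy–Schwarz, and exchangeability, they give
$$F_{N+1}-F_N=\tfrac14x_N+O(e_N),\qquad q_{N+1}=\eta+(1+\delta_N)q_N-(2-s)y_N+O(e_N),$$
where $e_N=\delta^{1/12}\bar x_N+\delta^{-1/12}z_N$.

Put $\Delta(\eta)=\delta^{1/12}\sum_N\bar x_N$, which grows linearly in $n$ for fixed $\delta$. Summing (8) gives $\sum_Ne_N=O(\Delta)$. The differences $q_{N+1}-q_N$ telescope, so for every subinterval $\mathcal I$,
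$$\sum_{\mathcal I}(F_{N+1}-F_N)=\frac14\sum_{\mathcal I}x_N+O(\Delta),\tag{9}$$
$$(2-s)\sum_{\mathcal I}y_N=\sum_{\mathcal I}(\eta+\delta_Nq_N)+O(\Delta).\tag{10}$$

**Step 3: The upper bound.** Let $h=\sqrt\eta$ and $\mathcal H=\sum_ig_i\sigma_i^1$. For every $h>0$, Gaussian integration by parts gives
$$\mathbb E_*\langle\mathcal H\rangle=Nh\big(1+(s-1)q_N\big),\qquad\mathbb E_*\langle\mathcal HR_{12}\rangle=Nh\big(q_N+x_N-(2-s)y_N\big).$$
The first identity yields $F_N'(\eta)=Nq_N/2$. Together, they show that the covariance of $\mathcal H$ and $R_{12}$ under $\mathbb E_*\langle\cdot\rangle$ is $Nh\Gamma_N$, where
$$\Gamma_N=x_N-(2-s)y_N+(1-s)q_N^2 .$$

The derivative of $\mathbb E_*\langle\mathcal H\rangle$ in $h$ is $\mathbb E_*[\langle\mathcal H^2\rangle-\langle\mathcal H\rangle^2]+s\operatorname{Var}_*\langle\mathcal H\rangle$. This is at least $\min(1,s)$ times the total variance of $\mathcal H$. That variance therefore has integral $O(N)$ over $h\in[0,1]$, and Cauchy–Schwarz gives
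$$\int_0^1|\Gamma_N|\,d\eta=O(N^{-1/2}).\tag{11}$$

Since $y_N\ge q_N^2$, we have $x_N\le2y_N-q_N^2+|\Gamma_N|$. Substituting (10) and maximizing over each $q_N$,
$$\sum_{\mathcal I}x_N\le\sum_{\mathcal I}\Big(\frac{\delta_N^2}{(2-s)^2}+\frac{2\eta}{2-s}+|\Gamma_N|\Big)+O(\Delta).\tag{12}$$
On the full range, this implies $\Delta\le C\delta^{1/12}(\delta^3n+\sum_N|\Gamma_N|)$. By (11), $\Delta$ has average $o(\delta^3)n$ over any interval of admissible $\eta$ that does not depend on $n$.

If $\delta_N\le0$, then (5) gives $F_N(0)=O(\log n)$. Start from the last such $N$, and average (9) and (12) over $\eta\in[0,\delta^4]$. Since $|F_N'|\le n$, we obtain, uniformly in $N\le n$,
$$F_N(0)\le\frac{n\,(\delta_N)_+^3}{12(2-s)^2}+o(\delta^3)n .\tag{13}$$

**Step 4: The lower bound.** Define the parabola
$$\eta_N=\frac{(\delta^2-\delta_N^2)_+}{4(2-s)},$$
and write $\iint$ for $\sum_N\int_0^{\eta_N}d\eta$. For each $\eta$, the relevant values of $N$ form an interval. We can therefore integrate (9) and (10) over this region, with errors $o(\delta^5)n$. Since $y_N\le x_N$, (10) gives
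$$(2-s)\iint x_N\ \ge\ \iint\eta+\iint\delta_Nq_N-o(\delta^5)n .\tag{14}$$

Away from the endpoints, $\eta_{N-1}-\eta_N=\frac{(1+\delta)\delta_N}{2(2-s)n}+O(n^{-2})$. Summation by parts in (9), followed by $F_N'=Nq_N/2$, gives
$$
\begin{aligned}
(2-s)\iint x_N&=\frac{2(1+\delta)}n\sum_N\delta_NF_N(\eta_N)+o(\delta^5)n\\
&=\frac{2(1+\delta)}n\sum_N\delta_NF_N(0)+\iint(1+\delta_N)\delta_Nq_N+o(\delta^5)n .
\end{aligned}
$$
Here $\iint\delta_N^2q_N\le\delta\iint\bar x_N=o(\delta^5)n$. The terms in $q_N$ thus cancel against those in (14), leaving
$$\frac{2(1+\delta)}n\sum_N\delta_NF_N(0)\ \ge\ \iint\eta-o(\delta^5)n=\frac{(1-o(1))\,n\delta^5}{30(2-s)^2}.$$

Suppose that $F_n(0)\le n(u\delta)^3/(12(2-s)^2)$ for a fixed $u\in(0,1)$. By (13) and monotonicity in $N$, the left-hand side is then at most
$$\frac{n\delta^5}{6(2-s)^2}\Big(\int_0^1t\min(t,u)^3\,dt+o(1)\Big).$$
The integral is strictly less than $\frac15$, which is a contradiction. With (13), this proves (1).

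**Step 5: Testing.** The least average error is $\frac12\mathbb E_Q[\min(1,L)]\le\mathbb E_Q[L^{2/3}]$. At $s=\frac23$, the coefficient in (1) equals $-\frac1{96}$ and has derivative zero.

For the reverse bound, tilt by $L^{2/3}$. For any small fixed $\xi>0$, (1) gives $\mathbb E_*[L^{\pm\xi}]\le e^{C\xi^2\delta^3n}$ with $C$ absolute. Hence $|\log L|\le2C\xi\delta^3n$ with tilted probability tending to one. The claim follows from $\min(1,L)\ge L^{2/3}e^{-|\log L|}$, since $\xi$ is arbitrary. ∎

### C. Proof of Sufficient Condition (Theorem 3)

We first identify the advantage to be attained. Let $W$ be the mean-one martingale limit of a branching process with $\mathrm{Poisson}(\theta^{-2})$ offspring. It has finite variance and satisfies
$$\mathbb E[e^{-tW}]=\exp\big(-\theta^{-2}(1-\mathbb E[e^{-\theta^2tW}])\big).\tag{15}$$
Let $Z$ be $\sqrt W$ times an independent standard normal. The next lemma is a Poisson counterpart of the near-critical Gaussian approximation for regular trees [16].

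**Lemma 1.** *For fixed $\theta$, we have $\rho^*=(1+o(1))\sqrt\delta\;\mathbb E|Z|$.*

*Proof.* Take $t=1$ in Section III-A. By [5], [6], $\rho^*=\mathbb E|X|$. Thus $\chi=\mathbb E[X^2]$ is positive, and it is at most $2\delta$ by (2). Let $X^{(j)}$ be the posterior means computed in the subtrees of the root's children. Then
$$h:=\operatorname{artanh}X=\sum_j\operatorname{artanh}(\theta X^{(j)}).$$

This gives $\mathbb E[h^2]=O(\chi)$ and $|h|\le\theta\sum_j|h^{(j)}|$, where the $|h^{(j)}|$ are independent copies of $|h|$. All moments are finite, since $|h|$ is at most a constant times the root degree. As $d\theta^k$ is bounded below one for $k\ge3$, induction on $k$ yields $\mathbb E|h|^k=O(\chi^{k/2})$.

The sum $\tilde X=\theta\sum_jX^{(j)}$ satisfies $|X-\tilde X|\le C(\sum_j|X^{(j)}|)^3$. Also $\mathbb E[X\tilde X]=(1+\delta)\chi$ and $\mathbb E[\tilde X^2]=(1+\delta)\chi+(1+\delta)^2\chi^2$. Therefore
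$$(1+\delta)^2\chi^2-\delta\chi=\mathbb E[(X-\tilde X)^2]=O(\chi^3),$$
so $\chi=(1+o(1))\delta$.

Conditioning on the root sign changes the law of $X^{(j)}$ by at most $\mathbb E|X|=o(1)$ in total variation. Hence any weak limit of $X/\sqrt\chi$ has a characteristic function with $\varphi(t)=\exp(-\theta^{-2}(1-\varphi(\theta t)))$, mean zero, and variance one. Two such solutions satisfy
$$|\varphi_1-\varphi_2|(t)\le\theta^{-2j}|\varphi_1-\varphi_2|(\theta^jt)\to0\quad\text{as }j\to\infty .$$
By (15), the limit is $Z$. Uniform integrability completes the proof. ∎

**Step 1: A short list.**

**Lemma 2.** *There is an absolute constant $c_0>0$ with the following property. Fix $\theta$ and $u\in(0,1)$, and set $\kappa=c_0(1-u)^4$. For small $\delta$ and large $n$, the graph $G$ determines a list of at most $n^2$ vectors in $[-1,1]^n$ such that, except with probability $e^{-\kappa\delta^3n}$, some member $m$ satisfies*
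$$\big|\|m\|^2-u\delta\big|\le\delta^2,\qquad|m\circ\sigma-u\delta|\le\delta^2 .\tag{16}$$

*Proof.* Start with the empty list. Let $\mathcal F$ be the event that the current list has no member satisfying (16), and suppose that $\mathbb P[\mathcal F]\ge e^{-\kappa\delta^3n}$. Put $M=\mathbb P[\,\cdot\mid\mathcal F]$, so that $D(M\|\mathbb P)\le\kappa\delta^3n$.

The pinning lemma [17], [18] states that for any law on $\{\pm1\}^n$ and any $\ell\ge1$, some set $I$ of at most $\ell$ nodes has
$$\mathbb E\operatorname{avg}|\operatorname{Cov}(\sigma_i,\sigma_j\mid\sigma_I)|\le\sqrt{2/\ell}.$$
Apply it to $M[\,\cdot\mid G]$ with $\ell=\lceil2\delta^{-20}\rceil$. Let $\nu=M[\,\cdot\mid G,\sigma_I]$, and let $m$ be its mean. We will show that
$$M\big[\|m\|^2\ge u\delta\big]\ge\delta^4 .\tag{17}$$

This suffices. On the event in (17), set coordinates of $m$ to zero until $\|m\|^2\in[u\delta,u\delta+1/n]$. The conditional mean of $m\circ\sigma$ is still $\|m\|^2$, so Chebyshev's inequality shows that (16) holds with $M$-probability at least $\delta^4/2$. Adding one vector for each value of $\sigma_I$ multiplies $\mathbb P[\mathcal F]$ by at most $1-\delta^4/2$. A number of repetitions linear in $n$ then proves the lemma.

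Suppose that (17) fails. We first show that $m$ is not concentrated on a few nodes. Let $L_\sigma$ be the likelihood ratio given $\sigma$. Let $\mathcal B$ be the set of quadruples of labelings with $R_{1234}\ge\delta^{5/4}$ and $|R_S|\le2\delta$ for all $|S|\ge2$. We have
$$\mathbb E_Q\prod_{l\le4}L_{\sigma^l}\le\exp\Big(\frac{n(1+\delta)}2\sum_{|S|\ge2}\theta^{|S|-2}R_S^2\Big).$$
By the Chernoff bound, a uniform quadruple has any given profile $(R_S)_{|S|\ge2}$ from $\mathcal B$ with probability at most $\exp(-\frac n2\sum_SR_S^2+C\delta^3n)$. There are polynomially many profiles. Hence $Z_{\mathcal B}=2^{-4n}\sum_{\mathcal B}\prod_lL_{\sigma^l}$ satisfies $\mathbb E_Q[Z_{\mathcal B}]\le e^{-c\delta^{5/2}n}$.

Since $\nu(\sigma)M(G,\sigma_I)\le2^{-n}L_\sigma Q(G)/\mathbb P[\mathcal F]$, it follows that
$$\mathbb E_M\big[\nu^{\otimes4}(\mathcal B)^{1/4}\big]\le2^\ell\,\mathbb E_Q[Z_{\mathcal B}]^{1/4}/\mathbb P[\mathcal F],$$
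which is exponentially small in $n$.

Under $\nu^{\otimes4}$, the overlap $R_S$ has mean $\operatorname{avg}m_i^{|S|}$ and variance at most $4\operatorname{avg}|\operatorname{Cov}_\nu(\sigma_i,\sigma_j)|$. This variance bound exceeds $4\delta^5$ with $M$-probability at most $\delta^5$. So, outside an event of $M$-probability $O(\delta^4)$, we have both $\|m\|^2<u\delta$ and $\operatorname{avg}m_i^4\le2\delta^{5/4}$. By Cauchy–Schwarz and Jensen's inequality, $K_{ij}=\mathbb E_M[\sigma_i\sigma_j\mid G]$ satisfies
$$\mathbb E_M\operatorname{avg}K_{ij}^2\le(u^2+o(1))\delta^2,\qquad\mathbb E_M\operatorname{avg}|K_{ij}|^3=o(\delta^2).\tag{18}$$

We now contradict Theorem 2. Put $\xi=\sqrt\kappa$. For laws $\mu,\pi,\pi_0$ and $f=d\pi/d\pi_0$, the variational formula for relative entropy gives
$$\pm\xi\big(D(\mu\|\pi_0)-D(\mu\|\pi)\big)\le D(\mu\|\pi)+\log\mathbb E_{\pi_0}[f^{1\pm\xi}].\tag{19}$$
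Split $G=G'+G''$ at random, placing each edge in $G'$ with probability $(1+u\delta)/(1+\delta)$. Applying (19) and the Poisson version of (1) to $G$ and to $G'$ yields
$$D(M_G\|Q_G)-D(M_{G'}\|Q_{G'})\ge\Big(\frac{1-u^3}{12}-C_1\xi\Big)\delta^3n,\tag{20}$$
where $C_1$ is absolute.

By the chain rule, the left-hand side is the sum over pairs of the conditional divergence of $G''_{ij}$ from $\pi_0=\mathrm{Poisson}(p'')$, given $G'$ and the earlier pairs. Here $np''\theta^2=(1-u)\delta$. Let $K'_{ij}$ be the $M$-mean of $\sigma_i\sigma_j$ given that past. By Jensen's inequality it also satisfies (18).

For each pair, apply (19) with $\mu$ the conditional law of $G''_{ij}$ under $M$, and with $\pi$ the mixture of $\mathrm{Poisson}(p''(1\pm\theta))$ having weights $(1\pm K'_{ij})/2$. By convexity and the chain rule, the terms $\mathbb E_MD(\mu\|\pi)$ sum to at most $D(M\|\mathbb P)$. Also,
$$\log\mathbb E_{\pi_0}[f^{1+\xi}]=p''\big((1+\theta K'_{ij})^{1+\xi}-1-(1+\xi)\theta K'_{ij}\big)+O(n^{-2}).$$
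Expanding to second order and using (18), the left-hand side of (20) is at most
$$\Big(\frac{(1-u)u^2}4+C_2\xi\Big)\delta^3n,$$
where $C_2$ is absolute. But
$$\frac{1-u^3}{12}-\frac{(1-u)u^2}4=\frac{(1-u)^2(1+2u)}{12},$$
whereas $\xi=\sqrt{c_0}\,(1-u)^2$. For small $c_0$ this is a contradiction, which proves (17). ∎

**Step 2: Local refinement.** Set $u=(3+\gamma)/4$, so that $u^4\ge\gamma$, and let $q=u^2\delta$. Reserve each edge for Step 3 with probability $(1-u)\delta/2$. In this step, $p$ denotes the remaining intensity.

Fix an odd trigonometric polynomial $\phi(z)=\sum_{k\le K}c_k\sin(k\omega z)$ with
$$|\phi|\le1,\qquad\mathbb E[Z\phi(Z)]\ge u\,\mathbb E|Z| .$$
A Fejér mean of a square wave with a long period has these properties. Put $t_j=\frac12\omega^2\theta^{2(T-j)}$ for $0\le j\le T$, choosing $T=O(\log(1/\delta))$ so that $t_0=\Theta(\delta^{1.2})$.

Our estimates will be vectors $w$ of unit complex numbers. For $k\le K$, define
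$$A_k=\operatorname{avg}\big(1-w_i^k+\mathrm ik\operatorname{Im}w_i\big),\qquad B_k=\operatorname{avg}\sigma_i(w_i^k-1),$$
and the target values
$$\bar A_{k,j}=1-\mathbb E[e^{-k^2t_jW}],\qquad\bar B_{k,j}=\mathrm ik\sqrt{2t_jq}\;\mathbb E[We^{-k^2t_jW}] .$$
Equation (15) and its derivative give
$$\bar A_{k,j+1}=1-e^{-\bar A_{k,j}/\theta^2},\qquad\bar B_{k,j+1}=\theta^{-1}e^{-\bar A_{k,j}/\theta^2}\bar B_{k,j}.\tag{21}$$
Call $w$ *good at level $j$* if, for all $k\le K$,
$$|A_k-\bar A_{k,j}|\le\epsilon_jt_j,\qquad|B_k-\bar B_{k,j}|\le\epsilon_j\sqrt{t_jq}.$$
Here $\epsilon_0=C\delta^{0.1}$ and $\epsilon_{j+1}=(1+Ct_j)\epsilon_j+C\delta^{0.1}$. Since $\sum_jt_j=O(1)$, we have $\epsilon_T=o(1)$.

Let $J=\lceil\delta^{-1.1}\rceil$ and $N_j=n(1-1/J)^{T-j}$. Ignoring boundedly many nodes, we may assume that $J^T$ divides $n$. We construct, for the model on $N_j$ nodes, a polynomial-size list that is very likely to contain a vector good at level $j$.

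At level 0, we have $N_0=(1-o(\delta))n$, so the signal-to-noise ratio exceeds $1+u\delta$. Thin the edges to reach this value, and apply Lemma 2 with $u\delta$ in place of $\delta$. Map each listed $m$ to $w_i=\exp(\mathrm i\sqrt{2t_0/q}\,m_i)$. Since $\sqrt{2t_0/q}=\Theta(\delta^{0.1})$, Taylor expansion shows that a vector satisfying the conclusion of Lemma 2 becomes good at level 0.

For level $j+1$, divide the nodes into $J$ equal blocks. For each block, run the level-$j$ procedure on its complement. For each listed $w$ and each node $o$ in the block, set
$$w'_o=\prod_iw_i^{G_{oi}}\,e^{-\mathrm ip\operatorname{Im}w_i},$$
where $i$ ranges over the complement. The new list consists of all concatenations of one choice per block.

Condition on the labels and graph of a complement, and fix a good $w$ in its list. The pairs $(\sigma_o,w'_o)$ in the block are then independent and identically distributed, with
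$$\mathbb E[(w'_o)^k\mid\sigma_o]=\exp\big(-N_jpA_k+\sigma_oN_jp\theta B_k\big),\qquad N_jp=\theta^{-2}(1+O(\delta)).$$
Now $\operatorname{Re}A_k\ge0$, $A_1$ is real, and $|B_k|^2=O(t_j\delta)$. So the summands defining the new $A_k$ and $B_k$ have respective means
$$1-e^{-A_k/\theta^2}+O(\delta t_j),\qquad\theta^{-1}e^{-A_k/\theta^2}B_k\,(1+O(\delta)).$$
The function $e^{-z}$ is 1-Lipschitz on $\operatorname{Re}z\ge0$. By (21), these means differ from their targets by at most $(1+Ct_j)\epsilon_j+O(\delta)$, in units of $t_{j+1}$ and $\sqrt{t_{j+1}q}$ respectively.

Each summand is at most $C|w'_o-1|$ in modulus, and $\mathbb E|w'_o-1|^2=O(t_j)$. A block has at least $n/(2J)$ nodes, and $t_j\ge c\delta^{1.2}$. By Bernstein's inequality, each block average is within $\delta^{0.1}$ of its mean in the same units, except with probability $e^{-c\delta^{2.5}n}$. Averaging over the blocks gives a vector that is good at level $j+1$.

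At level $T$, round each listed $w$ to independent signs with means $\sum_kc_k\operatorname{Im}w_i^k$, which lie in $[-1,1]$. Since $\operatorname{Im}\bar B_{k,T}=\sqrt q\,\mathbb E[Z\sin(k\omega Z)]$, a good $w$ gives expected overlap
$$\sum_kc_k\operatorname{Im}B_k=\sqrt q\;\mathbb E[Z\phi(Z)]+o(\sqrt\delta)\ge(u^2-o(1))\rho^*,$$
by Lemma 1. By Hoeffding's inequality, rounding loses more than $\delta$ with probability at most $e^{-\delta^2n/2}$.

The number of recursive calls does not depend on $n$. A union bound therefore shows that, except with probability $e^{-\kappa\delta^3n/4}$, the final list contains a labeling $x$ with $x\circ\sigma\ge u^3\rho^*$.

**Step 3: Selection.** Given $\sigma$, the reserved graph $\tilde G$ is independent of the list. Its intensity $\tilde p$ satisfies $n\tilde p\theta^2\ge(1-u)\delta/2$. The decoder outputs the listed $x$ that maximizes
$$S(x)=\sum_{i<j}(\tilde G_{ij}-\tilde p)x_ix_j,\qquad\text{for which}\quad\mathbb E[S(x)\mid\sigma]=\frac{\tilde p\theta}2\big(n^2(x\circ\sigma)^2-n\big).$$

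Let $\beta=(u^6-u^8)(\rho^*)^2$. By Bernstein's inequality, $S(x)$ deviates from its mean by $\tilde p\theta n^2\beta/4$ or more with probability at most $2\exp(-\tilde p\theta^2n^2\beta^2/64)$. By Lemma 1, this is at most $2e^{-c'(1-u)^3\delta^3n}$, where $c'>0$ depends only on $\theta$.

If the list contains a labeling as in Step 2 and no member has such a deviation, then $|\hat\sigma\circ\sigma|\ge u^4\rho^*\ge\gamma\rho^*$, that is, $r(\sigma,\hat\sigma)\le\alpha_\gamma$. The list has polynomial size, so the overall failure exponent is at least $c(1-\gamma)^4\delta^3$, with $c$ depending only on $\theta$. Fixing the best outcome of the decoder's internal randomness makes it deterministic. ∎
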